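\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{exmp}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\HH}{\mathbb{H}}

\title{{\sc\Large Compatible Distributions for a Sum of Dependent Random Variables:}\\
{\it\Large Kolmogorov's problem for large convolution powers,\\ with application to Individual Treatment Effects}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Three distributions $F,G,J$ are compatible if they are the laws of $X$, $Y$ and $X+Y$ under some joint distribution. The Makarov bounds are necessary for this but not sufficient. We give an explicit criterion for the $n$-fold convolutions $F^{*n},G^{*n},J^{*n}$ to be compatible when $n$ is large.

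Suppose that the support of each of $F,G,J$ is a finite set of at least two consecutive integers. Then the convolutions are compatible for some $n$ if and only if they are compatible for all large $n$. This happens if and only if the means add up, the standard deviations form a non-degenerate triangle, the moment generating functions satisfy H\"older's inequality strictly, and a simple condition holds at the ends of the supports. The compatibility is exact, and no boundary case is excluded. The criterion extends to any number of summands. Under a margin condition in the extreme tails, and apart from perfect correlation, it also extends to bounded laws with an absolutely continuous part and to log-concave densities.

For arbitrary laws on a fixed bounded interval we deduce that the Makarov bounds for sums and differences are asymptotically complete. If the convolutions satisfy them for infinitely many $n$, then after an arbitrarily small change of $F,G,J$ in total variation the convolutions are compatible for all large $n$. We apply the results to complete mixability and to individual treatment effects on aggregated outcomes.
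\end{abstract}

\section{Introduction}

Kolmogorov asked what can be said about the distribution of $Z=X+Y$ when only the distributions $F$ of $X$ and $G$ of $Y$ are known. For a single value $P(Z\le z)$ the answer is due to \citet{makarov} and \citet{ruschendorf}, and \citet{fns} gave a proof by copulas. Applied to a difference, the same bounds describe what a randomized experiment reveals about individual treatment effects \citep{fanpark}. \citet{zr} separate bounds that are best possible from bounds that are achievable, and correct the bounds for a difference. They also stress that the bounds are not uniformly sharp; see also \citet{firpo}. A distribution function $J$ may lie between the bounds everywhere without being the distribution function of $X+Y$ under any joint law.

The full problem, with which \citet{zr} begin, is to decide which $J$ are \emph{compatible} with $F$ and $G$. Duality gives a criterion indexed by arbitrary test functions \citep{strassen}. Explicit criteria are known for special shapes, such as monotone densities and elliptical laws \citep{wangwang}. Even two uniform marginals are difficult. \citet{mww} treat several classes of $J$, and the characterization of \citet{ck} uses one inequality for every finite set of thresholds.

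In this paper we study the problem when the three laws are $n$-fold convolutions $F^{*n},G^{*n},J^{*n}$ with $n$ large. Totals of many independent terms have such laws, as do binomial and gamma variables with a large index. Nothing is assumed about how the two totals depend on each other. The central limit theorem suggests that only means and variances should matter, but it gives compatibility only in the limit. We ask when compatibility is achieved at a finite $n$. Three kinds of obstruction survive convolution:
\begin{itemize}
\item[(i)] the means must add up, and the standard deviations must satisfy the triangle inequalities;
\item[(ii)] H\"older's inequality $\|e^{\pm Z}\|_r\le\|e^{\pm X}\|_p\|e^{\pm Y}\|_q$, with $1/r=1/p+1/q$, must hold, as must its analogues for $X=Z-Y$ and $Y=Z-X$;
\item[(iii)] an extreme value of one variable that must accompany two different extreme values of the others must be more probable than each of them.
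\end{itemize}
Our main result, Theorem~\ref{thm:ordinal}, says that there are no others. For non-degenerate laws whose supports are finite sets of consecutive integers, the convolutions are compatible for all large $n$ exactly when (i) and (ii) hold with strict inequalities and (iii) holds. Otherwise they are compatible for no $n$. Theorem~\ref{thm:general} treats bounded laws with an absolutely continuous part, and log-concave densities, under a margin condition in the extreme tails. Both theorems allow any number of summands.

Condition (ii) is what the Makarov bounds become on the scale of large deviations. Hence, for laws on a fixed bounded interval and up to an arbitrarily small perturbation, these pointwise bounds decide the whole problem for large $n$ (Theorem~\ref{thm:makarov}). We also obtain a large-sample answer to a question of \citet{wang} on complete mixability (Section~\ref{sec:cm}).

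The closest earlier results compare two convolution powers. \citet{aubrun} and \citet{fritz} do so for stochastic dominance, and \citet{mpst} for Blackwell dominance. The idea that a large-sample problem should be decided by moment generating functions is theirs. On the line those orders can be checked, for each $n$, by comparing distribution functions. No such test is available for three marginals, so most of our work goes into constructing the joint distribution.

Section~\ref{sec:nec} derives the necessary conditions and Section~\ref{sec:sharp} proves that they suffice. Section~\ref{sec:makarov} concerns the Makarov bounds and Section~\ref{sec:causal} treatment effects. Two local estimates are proved in the appendices.

\section{Necessary conditions on the distribution of a sum}\label{sec:nec}

We treat $X$, $Y$ and $-Z$ symmetrically and allow $k\ge3$ variables. Kolmogorov's problem is the case $k=3$.

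\begin{definition}
Laws $\mu_1,\dots,\mu_k$ on $\R$ are \emph{compatible} if there are random variables $X_j\sim\mu_j$ with $X_1+\dots+X_k=0$. They are \emph{collinear} if these variables can be chosen so that, for some $i$, the $X_j$ with $j\ne i$ are increasing affine functions of one another.
\end{definition}

Compatibility is joint mixability with center zero \citep{wangwang}. Adding independent copies shows that compatible laws have compatible convolution powers.

Throughout, $K_j(\theta)=\log Ee^{\theta X_j}$ is finite near $\theta=0$. We write $m_j$ and $\sigma_j$ for the mean and standard deviation of $\mu_j$, and $a_j\le b_j$ for the endpoints of its support. Put
\[
N_j^\pm(s)=sK_j(\pm1/s)\quad(s>0),\qquad N_j^+(0)=b_j,\qquad N_j^-(0)=-a_j .
\]
Thus $N_j^\pm(s)=\log\|e^{\pm X_j}\|_{1/s}$. These functions are convex, non-increasing and lower semicontinuous on $[0,\infty)$, and they tend to $\pm m_j$ at infinity. For compatible laws, H\"older's inequality gives
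\begin{equation}\label{eq:holder}
N_i^\mp\Big(\sum_{j\ne i}s_j\Big)\le\sum_{j\ne i}N_j^\pm(s_j)\qquad\text{for all $i$, both signs and all } s_j\ge0 .
\end{equation}
Passing to $n$-fold convolutions multiplies both sides by $n$.

For bounded laws, call the endpoint $b_i$ \emph{tight} if $b_i+\sum_{j\ne i}a_j=0$. We then say that $b_i$ \emph{forces} each $a_j$ with $j\ne i$, because $X_i=b_i$ implies $X_j=a_j$. Likewise $a_i$ is tight, and forces each $b_j$ with $j\neq i$, if $a_i+\sum_{j\ne i}b_j=0$. Our conditions are the following.
\begin{itemize}
\item[(S1)] $\sum_jm_j=0$, and $\sigma_i<\sum_{j\ne i}\sigma_j$ for every $i$.
\item[(S2)] Inequality \eqref{eq:holder} holds strictly whenever $\sum_{j\ne i}s_j>0$ and its right side is finite.
\item[(S3)] An endpoint that is forced by two or more endpoints has larger probability than each of them.
\end{itemize}

\begin{proposition}\label{prop:nec}
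Suppose that the $\mu_j$ are non-degenerate and that $\mu_1^{*n},\dots,\mu_k^{*n}$ are compatible for some $n$. Then either the $\mu_j$ are collinear, or \textup{(S1)} and \textup{(S2)} hold. If the supports are finite, \textup{(S3)} holds.
\end{proposition}

\begin{proof}
Let $S_j\sim\mu_j^{*n}$ have sum zero. Taking expectations and applying the inequalities of Minkowski and H\"older to $-S_i=\sum_{j\ne i}S_j$ gives the weak forms of (S1) and (S2). If some $s_j=0$ in (S2), the inequality is strict, since $S_j$ differs from its endpoint with positive probability. In the remaining cases, equality in either inequality makes the $S_j$, $j\ne i$, increasing affine functions of one another. Then $S_j=c_jS_i+d_j$ with $c_j<0$ for $j\ne i$. Comparing moment generating functions shows that $\mu_j$ is the law of $c_jX_i+d_j/n$, so the $\mu_j$ are collinear.

Suppose that $b_i$ and $b_l$ both force $a_j$. The events $\{S_i=nb_i\}$ and $\{S_l=nb_l\}$ are disjoint, because the first implies $S_l=na_l$. Both lie in $\{S_j=na_j\}$. Hence $\mu_i\{b_i\}^n+\mu_l\{b_l\}^n\le\mu_j\{a_j\}^n$. This and its mirror image give (S3).
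\end{proof}

We will need a dual form of \eqref{eq:holder}. Let $I_j(x)=\sup_\theta\{\theta x-K_j(\theta)\}$ and, for $t>0$,
\[
\Lambda_j(t)=\{x:I_j(x)\le t\},\qquad e_j^\pm(t)=\min_{s\ge0}\{N_j^\pm(s)+st\}.
\]
The number $e_j^+(t)$ is the entropic value-at-risk of \citet{ahmadi} at tail probability $e^{-t}$. Its subadditivity takes the form
\begin{equation}\label{eq:tri}
e_i^\mp(t)\le\sum_{j\ne i}e_j^\pm(t)\qquad\text{for all $i$, both signs and all }t>0,
\end{equation}
which says that $-\Lambda_i(t)\subseteq\sum_{j\ne i}\Lambda_j(t)$.

\begin{lemma}\label{lem:level}
\textup{(a)} $\Lambda_j(t)=[-e_j^-(t),e_j^+(t)]$, and $\mu_j^{*n}$ gives mass at most $e^{-nt}$ to each of the two half-lines outside $n\Lambda_j(t)$.

\textup{(b)} $e_j^\pm$ is concave and non-decreasing, and $e_j^\pm(t)=\pm m_j+(\sigma_j+o(1))\sqrt{2t}$ as $t\to0$. If $\mu_j$ is bounded, then $e_j^\pm(t)$ tends to $e_j^\pm(\infty):=N_j^\pm(0)$ as $t\to\infty$.

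\textup{(c)} Conditions \eqref{eq:holder} and \eqref{eq:tri} are equivalent. Under \textup{(S2)}, inequality \eqref{eq:tri} is strict unless $e_j^\pm(t)=N_j^\pm(0)$ for all $j\ne i$.
\end{lemma}

\begin{proof}
(a) The condition $I_j(x)\le t$ says that $\pm x\le N_j^\pm(s)+st$ for all $s>0$. The tail estimate is Chernoff's bound.

(b) A minimum of non-decreasing affine functions is concave and non-decreasing. The expansion follows from $N_j^\pm(s)=\pm m_j+\sigma_j^2/(2s)+O(s^{-2})$, since for non-degenerate $\mu_j$ the minimizer tends to infinity as $t\to0$. For bounded $\mu_j$ the minimizer is at most $(b_j-a_j)/t$, which gives the limit.

(c) Let $s_j$ attain $e_j^\pm(t)$ and put $s=\sum_{j\ne i}s_j$. By \eqref{eq:holder},
\[
e_i^\mp(t)\le N_i^\mp(s)+st\le\sum_{j\ne i}e_j^\pm(t),
\]
and under (S2) the second inequality is strict unless $s=0$. The converse follows from Fenchel's formula $N_j^\pm(s)=\sup_{t>0}\{e_j^\pm(t)-st\}$.
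\end{proof}

\section{Sharpness of the conditions}\label{sec:sharp}

\subsection{A prior result and three examples}

Normal laws are compatible exactly when (S1) holds with weak inequalities \citep{wangwang}. The following examples show what this leaves open.

\begin{exmp}\label{ex:ternary}
Let $F=G$ have probabilities $(p,1-2p,p)$ on $\{-1,0,1\}$, and let $J$ have probabilities $(q,1-2q,q)$, where $0<p,q<1/2$. For $n=1$ the Makarov bound $P(Z>0)\le P(X>0)+P(Y>0)$ requires $q\le2p$. There are arithmetic obstructions as well. One of $X,Y,X+Y$ must be even. When $p=q$, each of the three convolutions gives the even integers mass $\{1+(1-4p)^n\}/2$. They are therefore incompatible for every odd $n$ with $(4p-1)^n>1/3$.
\end{exmp}

\begin{exmp}\label{ex:fail}
Let $\mu=0.995(\frac34\delta_{-1}+\frac14\delta_3)+0.005\,U$, where $U$ is uniform on $\{-3,\dots,3\}$. Take $\mu_1=\mu_2=\mu_3=\mu$. The means are zero, the variances are equal and the supports are symmetric. Neither the normal approximation nor the ranges show any obstruction.
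\end{exmp}

\begin{exmp}\label{ex:gamma}
A sum of dependent gamma variables is often approximated by a gamma law with matching moments \citep{brown}. Let $X$ and $Y$ be gamma with shape $n$ and scale $1$, and let $1<\beta<2$. Can $X+Y$ be exactly gamma with shape $2n/\beta$ and scale $\beta$?
\end{exmp}

\subsection{When are the convolution powers compatible?}

Call a law \emph{ordinal} if its support is a finite set of at least two consecutive integers.

\begin{theorem}[Ordinal laws]\label{thm:ordinal}
Let $k\ge3$ and let $\mu_1,\dots,\mu_k$ be ordinal. The following are equivalent:
\begin{itemize}
\item[\textup{(i)}] $\mu_1^{*n},\dots,\mu_k^{*n}$ are compatible for some $n$;
\item[\textup{(ii)}] $\mu_1^{*n},\dots,\mu_k^{*n}$ are compatible for all sufficiently large $n$;
\item[\textup{(iii)}] conditions \textup{(S1)}, \textup{(S2)} and \textup{(S3)} hold.
\end{itemize}
\end{theorem}

An integer-valued law has \emph{span one} if the differences of its support points generate $\Z$.

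\begin{theorem}[Other laws]\label{thm:general}
Let $k\ge3$, let $\mu_1,\dots,\mu_k$ be non-degenerate, and assume one of the following:
\begin{itemize}
\item[\textup{(a)}] each $\mu_j$ is bounded and integer-valued with span one, and no endpoint is tight;
\item[\textup{(b)}] each $\mu_j$ is bounded and has a non-zero absolutely continuous part, and no endpoint is tight;
\item[\textup{(c)}] each $\mu_j$ has a log-concave density, and there is $\eta>0$ such that $e_i^\mp((1+\eta)t)\le\sum_{j\ne i}e_j^\pm(t)$ for all $i$, both signs and all large $t$.
\end{itemize}
Then statements \textup{(i)} and \textup{(ii)} of Theorem~\ref{thm:ordinal} are equivalent. They hold if and only if the $\mu_j$ are collinear or satisfy \textup{(S1)} and \textup{(S2)}.
\end{theorem}

We do not bound the required $n$. By Example~\ref{ex:ternary}, no bound in terms of the supports alone is possible. The theorems do not cover singular non-lattice laws or unbounded lattice laws.

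\subsection{Constructing the joint distribution}

Let $\GG$ be $\Z$ or $\R$, with $dx$ denoting counting or Lebesgue measure. On
\[
\HH=\{x\in\GG^k:x_1+\dots+x_k=0\}
\]
let $dx$ be the product measure in any $d=k-1$ of the coordinates; the choice is immaterial. Say that $k$ signed measures on $\GG$ are \emph{balanced} if they have the same total mass and their first moments sum to zero. The marginals of a signed measure on $\HH$ with finite first moments are balanced.

Assume (S1). There are vectors $v_1,\dots,v_k$ spanning $\R^d$ with $|v_j|=\sigma_j$ and $\sum v_j=0$. For $k=3$ take the sides of a triangle. For $k>3$, the inequalities in (S1) allow us to choose $\sigma\in(|\sigma_1-\sigma_2|,\sigma_1+\sigma_2)$ so that $\sigma,\sigma_3,\dots,\sigma_k$ again satisfy them. Use induction, and split the vector of length $\sigma$ into $v_1+v_2$ with the help of a new dimension.

Every $y\in\R^k$ with sum zero equals $(\langle v_j,V\rangle)_j$ for a unique $V\in\R^d$. We put $\|y\|=|V|$. Then $|y_j|\le\sigma_j\|y\|$. Taking $V=v_i/\sigma_i^2$ gives a vector $u$ with $u_i=1$ and $\|u\|=1/\sigma_i$.

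The first lemma gives one value of $X_i$ a smooth distribution of partners.

\begin{lemma}\label{lem:partner}
Let $B_j$, $j\ne i$, be compact intervals and let $\ell>0$, with $\ell\ge2$ if $\GG=\Z$. For each $x\in\GG$ with $-x\in\sum_{j\ne i}B_j$ there is a probability measure $\omega_{i,x}$ on $\HH$, measurable in $x$, whose $i$th coordinate equals $x$. For $j\ne i$, its $j$th marginal lies within distance $\ell$ of $B_j$ and has density at most $2k/\ell$.
\end{lemma}

\begin{proof}
Put $y_i=x$ and choose $y_j\in B_j$, affine in $x$, with $\sum_jy_j=0$. If $\GG=\Z$, round each $y_j$ up or down while preserving the sum. Let $w$ have $w_i=0$, one entry $-(k-2)$, and all other entries $1$. Take the law of $y+\tau w$, where $\tau$ is uniform on $\GG\cap[0,\ell/(2k)]$.
\end{proof}

The second lemma shows that balanced errors in the marginals come from a small signed density.

\begin{lemma}\label{lem:repair}
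Given $0<\eta<1/2$, there are $C$ and $L_0$ with the following property. Let $L\ge L_0$ and let $o\in\R^k$ have sum zero. Let $\rho_1,\dots,\rho_k$ be balanced signed densities on $\GG$, with $|\rho_j|\le1$ and $\rho_j(x)=0$ for $|x-o_j|>(1-\eta)\sigma_jL$. Then the $\rho_j$ are the marginals of a signed density $D$ on $\HH$ that vanishes for $\|x-o\|>L$ and satisfies $|D|\le CL^{1-d}$.
\end{lemma}

\begin{proof}
Let $\partial$ be the derivative if $\GG=\R$ and the forward difference if $\GG=\Z$. Let $\partial_{jl}$ be the same operation on $\HH$, in the direction with entry $1$ at $j$ and $-1$ at $l$. Fix a small $\epsilon>0$, put $M=\lfloor\epsilon L\rfloor$, and let $\varphi$ be the four-fold convolution of the uniform density on $[-M/2,M/2)$. It is twice continuously differentiable, and $|\varphi^{(r)}|\le CL^{-1-r}$ for $r\le2$. Since $M$ is an integer, $\int_\GG\varphi(x-s)\,dx=1$ for every real $s$.

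We first remove the masses and first moments. Let $\Phi(x)=\prod_{j<k}\varphi(x_j-o_j)$ and
\[
D_0=A\Phi+\sum_{j<k}A_j\,\partial_{jk}\Phi,
\]
where $A=O(L)$ is the common mass of the $\rho_j$. The function $\partial_{jk}\Phi$ has mass zero. Its first moment is $-1$ in coordinate $j$ and $0$ in the other coordinates below $k$. So we can choose $A_j=O(L^2)$ to match the first moments of $\rho_1,\dots,\rho_{k-1}$, and that of $\rho_k$ then matches by balance. We have $|D_0|\le CL^{1-d}$. For small $\epsilon$, $D_0$ vanishes for $\|x-o\|>(1-\eta)L$, and its marginals are bounded by $C$. Subtracting them, we may assume that every $\rho_j$ has mass zero and first moment zero.

By symmetry it is now enough to produce the marginals $(\rho_1,0,\dots,0)$. There is a function $\psi$ with $\partial^2\psi=\rho_1$ that vanishes outside the convex hull of the support of $\rho_1$. It satisfies $|\partial\psi|\le CL$ and $|\psi|\le CL^2$. Take $u$ with $u_1=1$ and $\|u\|=1/\sigma_1$, and put
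\[
\Psi(x)=\psi(x_1)\prod_{j=2}^{k-1}\varphi\big(x_j-o_j-u_j(x_1-o_1)\big),\qquad D=\partial_{12}\partial_{13}\Psi .
\]
The first marginal of $\Psi$ is $\psi$, so that of $D$ is $\rho_1$. For $j\ne1$, one of the two directions leaves $x_j$ fixed, so the $j$th marginal of $D$ is zero. The product rule gives $|D|\le CL^{1-d}$. On the support of $D$ we have $x-o=(x_1-o_1)u+O(\epsilon L+1)$. Hence $\|x-o\|\le L$ there, if $\epsilon$ is small and $L$ is large.
\end{proof}

We can now give the construction. It is stated for measures $\nu_j=\nu_{j,n}$ on $\GG$ that may be slightly smaller than $\mu_j^{*n}$, since tight endpoints will be treated separately. Let $g_{j,n}$ be the normal density with mean $nm_j$ and variance $n\sigma_j^2$. The hypotheses, required for large $n$, are as follows.
\begin{itemize}
\item[(P1)] $0\le\nu_j\le\mu_j^{*n}$, and the $\nu_j$ are balanced.
\item[(P2)] For every fixed $R$, $\nu_j\ge\{g_{j,n}(x)-o(n^{-1/2})\}\,dx$ uniformly on $|x-nm_j|\le R\sqrt n$.
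\item[(P3)] There are $\eta,c>0$ and $\kappa\ge0$, with $\kappa=0$ if $\GG=\Z$, and non-empty compact intervals $B_j(t)$, such that for all $t\ge1/n$ and all $i$:
\begin{itemize}
\item[(a)] $-x\in n\sum_{j\ne i}B_j(t)$ for $\nu_i$-almost every $x\in n\Lambda_i((1+\eta)^2t)$;
\item[(b)] $\nu_i\ge cn^{-1/2}e^{-(n+\kappa)t}\,dx$ within distance $c\sqrt n\,e^{-\kappa t}$ of $nB_i(t)$.
\end{itemize}
\end{itemize}
Condition (P3) says that every unlikely value has partners that are much more likely than itself.

\begin{proposition}\label{prop:build}
Under \textup{(S1)} and \textup{(P1)--(P3)}, for all large $n$ the $\nu_j$ are the marginals of a non-negative measure on $\HH$.
\end{proposition}

\begin{proof}
Decrease $\eta$ so that $(1+\eta)\sigma_i\le(1-2\eta)\sum_{j\ne i}\sigma_j$ for all $i$. This preserves (P3). We will choose a large $R\ge2$ and then take $n$ large. The constants $c,C$ depend on neither. Put
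\[
L=R\sqrt n,\qquad t_l=(1+\eta)^l\frac{R^2}{2n}\quad(l\ge0).
\]
By Lemma~\ref{lem:level}(b), for large $n$,
\begin{equation}\label{eq:window}
\{|x-nm_j|\le\sigma_jL\}\subseteq n\Lambda_j(t_1)\subseteq\{|x-nm_j|\le(1+\eta)\sigma_jL\}.
\end{equation}

\emph{Step 1: matching the tails exactly.} Let $\nu_i^\circ$ be the restriction of $\nu_i$ to the complement of $n\Lambda_i(t_1)$. By Lemma~\ref{lem:level}(a) it is carried by the shells $n\Lambda_i(t_{l+1})\setminus n\Lambda_i(t_l)$, $l\ge1$, and shell $l$ has mass at most $2e^{-nt_l}$. For $x$ in shell $l$, take $\omega_{i,x}$ from Lemma~\ref{lem:partner}, using the intervals $nB_j(t_{l-1})$ and $\ell=c\sqrt n\,e^{-\kappa t_{l-1}}$. This is possible by (P3a).

For a tuple $\xi=(\xi_i)$ of measures with $0\le\xi\le\nu^\circ$, let
\[
\Pi(\xi)=\sum_i\int\omega_{i,x}\,\xi_i(dx).
\]
Its $j$th marginal is $\xi_j+(\mathcal U\xi)_j$, where $(\mathcal U\xi)_j$ collects the terms with $i\ne j$. The operator $\mathcal U$ is linear and positive.

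Let $n\ge4\kappa/\eta$. The shells numbered $l$ contribute to $(\mathcal U\nu^\circ)_j$ a density of at most
\[
Cn^{-1/2}e^{-nt_l+\kappa t_{l-1}}\le Cn^{-1/2}e^{-(n+\kappa)t_{l-1}}\,e^{-\eta nt_{l-1}/2}.
\]
This contribution lives where (P3b) applies with $t=t_{l-1}$. Summing over $l$ gives, for large $R$,
\begin{equation}\label{eq:small}
(\mathcal U\nu^\circ)_j\le\tfrac12\nu_j,\qquad(\mathcal U\nu^\circ)_j\le Cn^{-1/2}e^{-(1+\eta/2)R^2/2}\,dx .
\end{equation}

Let $\mathcal U_\circ$ be $\mathcal U$ followed by restriction to the complements of the $n\Lambda_j(t_1)$. Then $\mathcal U_\circ^{r+1}\nu^\circ\le\frac12\mathcal U_\circ^r\nu^\circ$ for all $r\ge0$. So the alternating series $\xi=\sum_{r\ge0}(-1)^r\mathcal U_\circ^r\nu^\circ$ converges, and
\[
0\le\xi\le\nu^\circ,\qquad\xi+\mathcal U_\circ\xi=\nu^\circ .
\]
Put $\Pi_1=\Pi(\xi)$, and let $\nu_j'$ be $\nu_j$ minus the $j$th marginal of $\Pi_1$. It vanishes outside $n\Lambda_j(t_1)$. Inside, it equals $\nu_j-(\mathcal U\xi)_j$, which is non-negative by \eqref{eq:small}.

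\emph{Step 2: a normal law in the center.} Write $m=(m_1,\dots,m_k)$. For a standard normal $V\in\R^d$, the vector $nm+\sqrt n(\langle v_j,V\rangle)_j$ has density
\[
\gamma_n(x)=c_0n^{-d/2}\exp\{-\|x-nm\|^2/(2n)\}
\]
and marginals $g_{j,n}$. Let $\Pi_2$ be the measure on $\HH$ with density $\gamma_n$ on $\|x-nm\|\le L$ and zero elsewhere. Its $j$th marginal vanishes unless $z=(x-nm_j)/(\sigma_j\sqrt n)$ satisfies $|z|\le R$. There it has density
\[
g_{j,n}(x)\,P(\chi^2_{d-1}\le R^2-z^2)+o(n^{-1/2}),
\]
uniformly in $x$. The error is that of a Riemann sum over a ball, and is absent when $\GG=\R$. If $\phi$ is the standard normal density, then since $d\ge2$,
\[
\phi(z)\,P(\chi^2_{d-1}>R^2-z^2)\ge\phi(z)\,\phi\big(\sqrt{R^2-z^2}+1\big)\ge(2\pi)^{-1}e^{-(R+1)^2/2}.
\]
The marginal density is therefore at most $g_{j,n}-cn^{-1/2}e^{-(R+1)^2/2}+o(n^{-1/2})$. By (P2), \eqref{eq:window} and \eqref{eq:small}, the marginal is dominated by $\nu_j'$ once $R$ and then $n$ are large.

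Let $\nu_j''\ge0$ be the difference. The mass of $\Pi_2$ tends to $1-\varepsilon_R$, where
\[
\varepsilon_R=P(\chi_d^2>R^2)\le CR^{d-2}e^{-R^2/2}.
\]
Hence $\nu_j''$ has mass at most $2\varepsilon_R$ for large $n$.

\emph{Step 3: the remainder.} Apply Lemma~\ref{lem:partner} again, now with the intervals $\{|y-nm_j|\le(1-2\eta)\sigma_jL\}$ and $\ell=\eta L\min_j\sigma_j$. By \eqref{eq:window} and the choice of $\eta$, it applies to every point in the support of $\nu_i''$. Integrate the resulting kernels against the $\nu_i''$ and sum over $i$. This gives a measure $\Pi_3$ with marginals $\nu_j''+\rho_j(x)\,dx$, where
\[
0\le\rho_j\le C\varepsilon_R/L,\qquad\rho_j(x)=0\ \text{ for }|x-nm_j|>(1-\eta)\sigma_jL .
\]

\emph{Step 4: removing the excess.} The measure $\Pi_1+\Pi_2+\Pi_3$ has marginals $\nu_j+\rho_j(x)\,dx$. These are balanced, so by (P1) the $\rho_j$ are balanced. Lemma~\ref{lem:repair} gives a signed density $D$ on $\|x-nm\|\le L$ with marginals $\rho_j$ and
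\[
|D|\le C\varepsilon_RL^{-d}\le CR^{-2}\,n^{-d/2}e^{-R^2/2}.
\]
On the same set $\gamma_n\ge c_0n^{-d/2}e^{-R^2/2}$, so $|D|\le\gamma_n$ for large $R$. Thus $\Pi_1+\Pi_2+\Pi_3-D(x)\,dx$ is non-negative and has marginals $\nu_j$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

We first verify (P3) for bounded non-degenerate laws, allowing tight endpoints for later use. Note that
\begin{equation}\label{eq:forced}
\text{a forced endpoint is never tight.}
\end{equation}
Indeed, if $b_i$ and $a_l$ were both tight with $l\ne i$, subtracting the two equations would give $\sum_{j\ne i,l}(b_j-a_j)=0$. For small $\delta>0$, let $T_j$ be the closed interval obtained from $[a_j,b_j]$ by moving each tight endpoint inward by $\delta$.

\begin{lemma}\label{lem:bounded}
Let the $\mu_j$ be bounded and non-degenerate and satisfy \textup{(S1)} and \textup{(S2)}, and let $\delta$ be sufficiently small. Suppose that $\nu_j$ is carried by $nT_j$. Suppose also that for every compact $E$ in the interior of $T_j$ there is $c_E>0$ such that
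\begin{equation}\label{eq:supply}
\nu_j\ge c_En^{-1/2}e^{-nI_j(x/n)}\,dx\quad\text{on }nE,\text{ for all large }n.
\end{equation}
Then \textup{(P3)} holds with $\kappa=0$.
\end{lemma}

\begin{proof}
Write $\Lambda_j(t)\cap T_j=[-\tilde e_j^-(t),\tilde e_j^+(t)]$. Fix $t_*>0$ with $\Lambda_j(t_*)\subset(a_j,b_j)$ for all $j$, and take $\delta$ so small that $\Lambda_j(t_*)$ lies in the interior of $T_j$. We claim that
\[
\Gamma(t):=\sum_{j\ne i}\tilde e_j^-(t)-\tilde e_i^+(t)>0\qquad(0<t\le\infty).
\]
Letting the $s_j$ tend to zero in (S2) gives $b_i\le-\sum_{j\ne i}a_j$.

If $b_i$ is tight, then $\tilde e_j^-=e_j^-$ for $j\ne i$ by \eqref{eq:forced}. Lemma~\ref{lem:level}(c) gives $\Gamma(t)>0$ unless $e_j^-(t)=-a_j$ for all $j\ne i$. In that case, which includes $t=\infty$, we have $\Gamma(t)\ge\delta$.

If $b_i$ is not tight, the same reasoning shows that $\sum_{j\ne i}e_j^--e_i^+$ is positive on $(0,\infty]$. This continuous function equals $\Gamma$ on $(0,t_*]$. On the compact interval $[t_*,\infty]$ it differs from $\Gamma$ by at most $k\delta$. The claim follows for small $\delta$.

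Let $h(t)=\min(\sqrt t,1)$. By (S1) and Lemma~\ref{lem:level}(b), $\Gamma(t)/\sqrt{2t}$ has a positive limit at zero. Hence $\Gamma\ge ch$. The function $\tilde e_i^+-m_i$ is concave and lies between $ch$ and $Ch$. Multiplying $t$ by $(1+\eta)^2$ therefore increases it by at most $C\eta h(t)$. The same statements hold with the signs reversed.

Define $B_j(t)$ by shortening $\Lambda_j(t)\cap T_j$ by $2\eta h(t)$ at each end. For small $\eta$ these intervals are non-empty and (P3a) holds. If $t\ge1/n$, then $nh(t)\ge\sqrt n$. So if $x$ is within $\eta\sqrt n$ of $nB_j(t)$, then $x/n$ lies in $\Lambda_j(t)\cap T_j$, at distance at least $\eta h(t)$ from its ends. As $t$ varies, all such points lie in one compact subset of the interior of $T_j$. They satisfy $I_j(x/n)\le t$, so \eqref{eq:supply} gives (P3b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Collinear laws are compatible for every $n$. By Proposition~\ref{prop:nec}, it remains to show that (S1) and (S2) imply (ii). We apply Proposition~\ref{prop:build} with $\nu_j=\mu_j^{*n}$, for which (P1) is clear.

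In cases (a) and (b) we have $T_j=[a_j,b_j]$. Lemma~\ref{lem:local} in Appendix~\ref{app:local} gives (P2) and \eqref{eq:supply}, and Lemma~\ref{lem:bounded} gives (P3).

In case (c), (P2) is the local limit theorem for bounded densities with finite variance \citep[Chapter VII]{petrov}. By Lemma~\ref{lem:logconcave} in Appendix~\ref{app:lc}, each $e_j^\pm$ is strictly increasing and so never reaches $N_j^\pm(0)$. Hence \eqref{eq:tri} is strict for every $t$. Using (S1) for small $t$, the hypothesis for large $t$ and continuity in between, we find $\eta>0$ with
\[
e_i^\mp((1+\eta)^3t)\le\sum_{j\ne i}e_j^\pm(t)\qquad\text{for all }t>0 .
\]
This is (P3a) for $B_j(t)=\Lambda_j(t/(1+\eta))$. By Lemma~\ref{lem:logconcave} and concavity, $\Lambda_j(t)$ extends beyond $B_j(t)$ by at least $c\sqrt t\,e^{-\kappa t}$ at each end. Since $n\sqrt t\ge\sqrt n$ for $t\ge1/n$, the density bound in that lemma gives (P3b).
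\end{proof}

\subsection{Ordinal variables: proof of Theorem~\ref{thm:ordinal}}\label{sec:corner}

Near a tight endpoint there may be no exponential margin at all, so we compare probabilities exactly. Write $[u^r]p$ for the coefficient of $u^r$ in a polynomial $p$.

\begin{lemma}\label{lem:coef}
Let $p$ and $q$ be polynomials with non-negative coefficients and with positive constant and linear coefficients. Suppose that $q(u)<p(u)$ for all small $u>0$. Then there is $\delta>0$ such that $[u^r]q^n\le[u^r]p^n$ whenever $0\le r\le\delta n$.
\end{lemma}

\begin{proof}
Since $p^n-q^n=(p-q)\sum_{l<n}p^lq^{n-1-l}$, it suffices to show that $[u^r](p-q)W\ge0$ for each $W=p^lq^{n-1-l}$. The coefficient $W_r=[u^r]W$ is a weighted sum over sequences of $n-1$ non-negative integers with total $r$.

A sequence with total $r-1$ has at least $n-r$ zeros. Changing one of them to $1$ multiplies its weight by at least $\lambda=\min\{p'(0)/p(0),q'(0)/q(0)\}$. Each sequence with total $r$ arises in at most $r$ such ways. Hence $\lambda(n-r)W_{r-1}\le rW_r$, and so $W_{r-1}\le(2\delta/\lambda)W_r$ for $r\le\delta n\le n/2$.

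Write $p-q=\sum_{h\ge h_0}d_hu^h$ with $d_{h_0}>0$. Then
\[
[u^r](p-q)W\ge W_{r-h_0}\Big(d_{h_0}-\sum_{h>h_0}|d_h|(2\delta/\lambda)^{h-h_0}\Big),
\]
where coefficients with negative index are zero. The right side is non-negative for small $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ordinal}]
Ordinal laws are never collinear. Otherwise the $X_j$, $j\ne i$, would differ by constants, and the values of $X_i$ would be $k-1\ge2$ apart. So (i) implies (iii) by Proposition~\ref{prop:nec}. Clearly (ii) implies (i). Now assume (iii).

Let $b_i$ be tight, and put $q(u)=Eu^{b_i-X_i}$ and $p_j(u)=Eu^{X_j-a_j}$ for $j\ne i$. Apply (S2) with $u=e^{-1/s}$. Take first $s_j=s$, and then $s_j=s_l=s/2$, the other arguments being zero. This gives
\begin{equation}\label{eq:poly}
q(u)<p_j(u),\qquad q(u)^2<p_j(u^2)\,p_l(u^2)\qquad(0<u<1)
\end{equation}
for distinct $j,l\ne i$. By the first inequality, $q(0)\le p_j(0)$ for every $j\neq i$. By the second, and because $q'(0)>0$, equality holds for at most one $j$.

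Choose $j\ne i$ minimizing $p_j(0)$. For $0\le r\le\delta n$, place mass $[u^r]q^n$ at the point of $\HH$ with
\[
x_i=nb_i-r,\qquad x_j=na_j+r,\qquad x_l=na_l\quad(l\ne i,j).
\]
This uses exactly the mass of $\mu_i^{*n}$ within $\delta n$ of $nb_i$. Do the same for every tight endpoint, reflecting the construction for lower endpoints, and let $\Pi_0$ be the sum of these measures. Take $\delta$ smaller than every $m_l-a_l$ and $b_l-m_l$, so that the two ends of a variable do not interact.

We check that the marginals of $\Pi_0$ are dominated by the $\mu_l^{*n}$. By \eqref{eq:forced}, only the forced endpoints need attention. Consider the demand that the tight endpoint $b_i$ places on a forced endpoint $a_l$.
\begin{itemize}
\item If $q(0)=p_l(0)$, then $l=j$, and Lemma~\ref{lem:coef} shows that the demand can be met. By (S3), no other endpoint forces $a_l$.
\item If $q(0)<p_l(0)$, choose $\vartheta<1$ with $q(0)<\vartheta p_l(0)$. Then at most a fraction $\vartheta^n$ of any atom of $\mu_l^{*n}$ is used. For $l=j$ this is Lemma~\ref{lem:coef} applied to $q/\vartheta$. For $l\ne j$ the total demand is at most $q(u)^nu^{-\delta n}$, which is below $\vartheta^np_l(0)^n$ if first $u$ and then $\delta$ are small. For large $n$, all such demands on $a_l$ can be met together.
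\end{itemize}

Let $\nu_j$ be $\mu_j^{*n}$ minus the $j$th marginal of $\Pi_0$. Then (P1) holds and $\nu_j$ is carried by $nT_j$. Since $\nu_j=\mu_j^{*n}$ at distance more than $\delta n$ from the endpoints, Lemma~\ref{lem:local} gives (P2).

It also gives \eqref{eq:supply}, provided the mass removed from $nE$ is negligible. Let $x=na_j+r\in nE$ with $r\le\delta n$, where $a_j$ is forced. Put $u=e^\theta$, where $K_j'(\theta)=x/n$. Then $u$ lies in a compact subset of $(0,1)$, and
\[
[u^r]q^n\le q(u)^nu^{-r}=\{q(u)/p_j(u)\}^n\,e^{-nI_j(x/n)}.
\]
By \eqref{eq:poly} the first factor is exponentially small, uniformly in $x$. Forced upper endpoints are symmetric, so \eqref{eq:supply} holds.

Lemma~\ref{lem:bounded} and Proposition~\ref{prop:build} now give a measure on $\HH$ with marginals $\nu_j$. Adding $\Pi_0$ proves (ii).
\end{proof}

\subsection{Convex order and complete mixability}\label{sec:cm}

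A classical necessary condition for compatibility is that each $-X_i$ be smaller, in convex order, than the comonotone sum $C_i$ of the other variables. It is not sufficient, as Example~\ref{ex:ternary} with $p=q>1/3$ shows. For the following laws it becomes sufficient after aggregation.

\begin{corollary}\label{cor:cx}
Let the $\mu_j$ be ordinal and satisfy \textup{(S3)}, or let them satisfy the hypotheses of Theorem~\ref{thm:general}\textup{(a)} or \textup{(b)}. If $-X_i$ is smaller than $C_i$ in convex order for every $i$, then the $\mu_j^{*n}$ are compatible for all large $n$.
\end{corollary}

\begin{proof}
If $-X_i$ and $C_i$ have the same law for some $i$, the $\mu_j$ are already compatible. Otherwise $Ef(-X_i)<Ef(C_i)$ for every $i$ and every smooth $f$ with $f''>0$. Take $f(x)=x^2$ and $f(x)=e^{\pm x/s}$, and apply the inequalities of Minkowski and H\"older to $C_i$. Since convex order implies equal means, (S1) and (S2) follow.
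\end{proof}

A law is \emph{$k$-completely mixable} if $k$ variables with that law can have a constant sum. Here the criterion has a single parameter.

\begin{corollary}\label{cor:cm}
Let $k\ge3$ and let $X\sim\mu$ have mean $m$ and finite endpoints $a,b$. Suppose either that $\mu$ is ordinal and $km\in\Z$, or that $\mu$ has a non-zero absolutely continuous part and $(b-m)/(m-a)\notin\{k-1,1/(k-1)\}$. Then $\mu^{*n}$ is $k$-completely mixable for some $n$, or equivalently for all large $n$, if and only if
\begin{equation}\label{eq:cm}
Ee^{-\theta(X-m)}<Ee^{(k-1)\theta(X-m)}\qquad\text{for all }\theta\ne0 .
\end{equation}
\end{corollary}

\begin{proof}
Apply the theorems to $k$ copies of $\mu$, one of them translated by $-km$. Condition (S1) holds, and the laws are not collinear. By convexity, for a given total the right side of \eqref{eq:holder} is smallest when the $s_j$ are equal. So (S2) is \eqref{eq:cm}. In the ordinal case, the $k-1\ge2$ endpoints forced by a tight endpoint are equally probable. Hence (S3) follows from the observation after \eqref{eq:poly}, which used only (S2).
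\end{proof}

\citet[Open Problem 4]{wang} asks when a family of norm inequalities, necessary for complete mixability, is also sufficient. For the $L^1$ norm these inequalities say that $X-m$ is smaller than $-(k-1)(X-m)$ in convex order, which implies \eqref{eq:cm}. For the laws in Corollary~\ref{cor:cm} they are therefore sufficient for all large convolution powers.

\subsection{The examples revisited}

In Example~\ref{ex:ternary}, (S1) holds exactly when $q<4p$, and no endpoint is tight. The functions $N_j^\pm$ are positive and non-increasing, and $N_1^\pm=N_2^\mp$. So (S2) holds for $i=1,2$. For $i=3$, convexity reduces it to
\[
q(\cosh\theta-1)<p(\cosh2\theta-1)\qquad(\theta\ne0),
\]
which follows from $q<4p$. The convolutions are thus compatible for all large $n$ if $q<4p$, and for no $n$ otherwise. For $2p<q<4p$, a triple that violates the Makarov bounds has compatible powers.

In Example~\ref{ex:fail}, $E\,4^X>16.1$ while $E\,16^{-X}<15.1$. So \eqref{eq:cm} fails at $\theta=-\log4$. No convolution powers are compatible, although their normal limits are.

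In Example~\ref{ex:gamma} the answer is yes for all large $n$. Take $F=G$ standard exponential, and $J$ gamma with shape $2/\beta$ and scale $\beta$. Then $J$ has mean $2$ and variance $2\beta$, so (S1) holds. Its cumulant generating function is $-(2/\beta)\log(1-\beta\theta)$, which increases strictly with $\beta$ for $\theta\ne0$. Comparison with $\beta=2$, that is with $Z=2X$, gives (S2) for $i=3$. Comparison with the independent case $\beta=1$, where Proposition~\ref{prop:nec} applies, gives it for $i=1,2$. Finally, for shape $\alpha$ and scale $\beta$ the ends of $\Lambda(t)$ are asymptotic to $\alpha\beta e^{-1-t/\alpha}$ and $\beta t$ as $t\to\infty$. Since $1<\beta<2$, hypothesis (c) of Theorem~\ref{thm:general} holds.

\section{Completeness of the bounds on sums and differences}\label{sec:makarov}

Let $k=3$. The Makarov bounds for $Z=X+Y$ can be written
\begin{equation}\label{eq:mak}
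\begin{aligned}
P(Z>x+y)&\le P(X>x)+P(Y>y),\\
P(Z<x+y)&\le P(X<x)+P(Y<y),
\end{aligned}
\end{equation}
for all real $x,y$. Applying them to $X=Z+(-Y)$ and $Y=Z+(-X)$ gives the bounds for differences, in the form stated by \citet{zr}.

Fix $M>0$ and consider triples $(F,G,J)$ of arbitrary laws on $[-M,M]$. We compare three sets of such triples:
\begin{itemize}
\item $\mathcal C$, those whose $n$-fold convolutions are compatible for all large $n$;
\item $\mathcal M$, those whose $n$-fold convolutions satisfy the bounds for the sum and for both differences, for infinitely many $n$;
\item $\mathcal H$, those satisfying H\"older's inequalities \eqref{eq:holder}.
\end{itemize}

\begin{theorem}[Asymptotic completeness of the Makarov bounds]\label{thm:makarov}
We have $\mathcal C\subseteq\mathcal M\subseteq\mathcal H$. The set $\mathcal H$ is convex and weakly closed, and each of its points is a limit in total variation of points of $\mathcal C$. If $M$ is an integer and only laws on $\{-M,\dots,M\}$ are considered, then $\mathcal C$ contains the relative interior of $\mathcal H$.
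\end{theorem}

\begin{proof}
The first inclusion is the validity of the bounds. For the second, suppose that \eqref{eq:tri} fails, say $e_i^-(t)>x:=\sum_{j\ne i}e_j^+(t)$. Let $S_j\sim\mu_j^{*n}$. For a triple in $\mathcal M$, \eqref{eq:mak} and Lemma~\ref{lem:level}(a) give $P(-S_i>nx)\le2e^{-nt}$ for infinitely many $n$. But $e_i^-(t')>x$ for some $t'<t$. Cram\'er's lower bound then gives $P(-S_i>nx)\ge e^{-nt'-o(n)}$, a contradiction.

By continuity, $\mathcal H$ is defined by the inequalities
\[
Ee^{\mp X_i/s}\le\big(Ee^{\pm X_j/s_j}\big)^{s_j/s}\big(Ee^{\pm X_l/s_l}\big)^{s_l/s},\qquad s_j,s_l>0,\quad s=s_j+s_l,
\]
where $\{i,j,l\}=\{1,2,3\}$. Both sides are weakly continuous in the triple. The left side is affine and the right side is concave. So $\mathcal H$ is closed and convex.

Let $U$ be uniform on $[-M,M]$. The triple $(U,U,U)$ satisfies (S2), since its functions $N_j^\pm$ coincide and are positive and non-increasing. Take $(F,G,J)\in\mathcal H$ and $0<\epsilon<1$. We show that the mixture $(1-\epsilon)(F,G,J)+\epsilon(U,U,U)$ lies in $\mathcal C$.

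By concavity the mixture satisfies the displayed inequalities strictly. When $s_l=0$, the required inequality is $Ee^{\mp X_i/s}<e^{M/s}Ee^{\pm X_j/s}$. Both sides are affine, and the inequality holds weakly for $(F,G,J)$ and strictly for $(U,U,U)$. So the mixture satisfies (S2).

Letting $t\to0$ in \eqref{eq:tri} gives the weak form of (S1) for $(F,G,J)$. Its means and variances are therefore those of a normal vector with sum zero. The same holds for $(U,U,U)$, with a normal vector that is not concentrated on a line. Mixing the two vectors shows that the mixture satisfies (S1). No endpoint of the mixture is tight, so Theorem~\ref{thm:general}(b) applies.

For laws on $\{-M,\dots,M\}$, use the discrete uniform law and Theorem~\ref{thm:ordinal}. Every relative interior point of $\mathcal H$ is then a mixture of this form.
\end{proof}

In particular, consider any necessary condition for compatibility that is weakly closed and is unchanged by taking convolution powers. For laws on $[-M,M]$, it is a consequence of H\"older's inequality.

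\section{A causal interpretation}\label{sec:causal}

Let $Y_0$ and $Y_1$ be the potential outcomes in a randomized experiment, and let $\Delta=Y_1-Y_0$ be the individual treatment effect. Only the two marginals are identified. A proposed law for $\Delta$ belongs to the identified set exactly when the laws of $Y_0$, $\Delta$ and $-Y_1$ are compatible.

Suppose that the outcome is a total of $n$ scores that are independent and identically distributed within each arm, so that $Y_0\sim F_0^{*n}$ and $Y_1\sim F_1^{*n}$. Suppose that the total effect is modeled by $J^{*n}$. Let $W_0\sim F_0$, $W_1\sim F_1$ and $V\sim J$. Theorem~\ref{thm:ordinal} then reads as follows.

\begin{corollary}
Let $F_0$, $F_1$ and $J$ be ordinal. Then $J^{*n}$ belongs to the identified set for all large $n$ if the three conditions below hold, and for no $n$ otherwise.
\begin{itemize}
\item[\textup{(1)}] $EV=EW_1-EW_0$, and the three standard deviations form a non-degenerate triangle.
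\item[\textup{(2)}] For all $p,q\in(0,\infty]$ with $1/r=1/p+1/q>0$,
\begin{align*}
\|e^{\pm V}\|_r&<\|e^{\pm W_1}\|_p\,\|e^{\mp W_0}\|_q,\\
\|e^{\pm W_1}\|_r&<\|e^{\pm W_0}\|_p\,\|e^{\pm V}\|_q,\\
\|e^{\pm W_0}\|_r&<\|e^{\pm W_1}\|_p\,\|e^{\mp V}\|_q .
\end{align*}
\item[\textup{(3)}] The laws of $W_0$, $V$ and $-W_1$ satisfy \textup{(S3)}.
\end{itemize}
\end{corollary}

When these conditions hold and $n$ is large, one joint law of $(Y_0,Y_1)$ reproduces the proposed distribution function at every threshold at once.

Here $J$ is a parameter of the model for the total effect. It need not be a possible law for the effect on a single score. For instance, let both arms have score probabilities $(0.1,0.8,0.1)$ on $\{0,1,2\}$, and let $J$ give probability $\pi$ to each of $\pm1$ and the rest to $0$, where $0<\pi<1/2$. For one score, the Makarov bound on the probability of a negative effect requires $\pi\le0.2$. By Example~\ref{ex:ternary}, the totals are consistent with $J^{*n}$ for all large $n$ precisely when $\pi<0.4$.

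\appendix

\section{Local estimates for bounded laws}\label{app:local}

We drop the index $j$. The next lemma is a version of the classical local limit theorems \citep[Chapters VII and VIII]{petrov}. We include the argument because singular parts are allowed.

\begin{lemma}\label{lem:local}
Let $\mu$ be bounded. Suppose that it is integer-valued with span one $(\GG=\Z)$, or has a non-zero absolutely continuous part $(\GG=\R)$. Then $\mu^{*n}\ge f_n(x)\,dx$, where $\sup_x|f_n-g_n|=o(n^{-1/2})$. Moreover, for every compact $E\subset(a,b)$ there is $c_E>0$ such that $f_n(x)\ge c_En^{-1/2}e^{-nI(x/n)}$ on $nE$ for all large $n$.
\end{lemma}

\begin{proof}
A subscript $\theta$ on $\mu$, or on a part of $\mu$, denotes multiplication by $e^{\theta x-K(\theta)}$. Let $\theta$ range over a compact set. If $\GG=\Z$, let $f_n$ be the probability function of $\mu^{*n}$. If $\GG=\R$, write $\mu=\alpha+\beta$, where $\beta\ge0$ and $\alpha\ne0$ has a bounded non-negative density. Then let $f_n$ be the continuous density of $\sum_{l\ge2}\binom nl\alpha^{*l}*\beta^{*(n-l)}$.

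Put $f_{n,\theta}(x)=e^{\theta x-nK(\theta)}f_n(x)$, and let $\hat f_{n,\theta}(\zeta)$ be its Fourier transform. Fix a small $\zeta_0>0$. For $|\zeta|\le\zeta_0$, the transform differs from $\hat\mu_\theta^{\,n}$ by an exponentially small amount. Also, uniformly in $\theta$,
\[
\hat\mu_\theta(\zeta)=\exp\{\mathrm i\zeta K'(\theta)-\zeta^2K''(\theta)/2+O(|\zeta|^3)\}.
\]

The range $|\zeta|>\zeta_0$ contributes an exponentially small amount to the inversion integral. For $\GG=\Z$, this is because $|\hat\mu_\theta|\le1-c$ on $\zeta_0\le|\zeta|\le\pi$. For $\GG=\R$, we have
\[
|\hat f_{n,\theta}|\le n^2|\hat\alpha_\theta|^2\big(|\hat\alpha_\theta|+\beta_\theta(\R)\big)^{n-2}.
\]
The bracket is at most $1-c$ on $|\zeta|\ge\zeta_0$, by the Riemann--Lebesgue lemma and compactness in $\theta$. The integral of $|\hat\alpha_\theta|^2$ is bounded by Plancherel's theorem.

Fourier inversion now shows that $f_{n,\theta}$ is within $o(n^{-1/2})$ of the normal density with mean $nK'(\theta)$ and variance $nK''(\theta)$, uniformly in $x$ and $\theta$. The first claim is the case $\theta=0$. For the second, choose $\theta$ with $K'(\theta)=x/n$, so that $f_n(x)=e^{-nI(x/n)}f_{n,\theta}(x)$.
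\end{proof}

\section{Local estimates for log-concave densities}\label{app:lc}

A log-concave density with variance $\sigma^2$ is at least $c/\sigma$ at its mean, and its third absolute central moment is at most $C\sigma^3$. Here $c$ and $C$ are universal \citep[Section 5]{lv}. Log-concavity is preserved by convolution and by exponential tilting.

\begin{lemma}\label{lem:logconcave}
Let $\mu$ have a log-concave density. There are $c,\kappa>0$ such that, for all $t>0$ and $n\ge1$, we have $(e^\pm)'(t)\ge ct^{-1/2}e^{-\kappa t}$, and the density of $\mu^{*n}$ is at least $cn^{-1/2}e^{-(n+\kappa)t}$ on $n\Lambda(t)$.
\end{lemma}

\begin{proof}
An integrable log-concave function decays exponentially. Hence $K$ is finite on an open interval, and $|K'|\to\infty$ at any finite end of that interval. By symmetry, consider $\theta>0$. Put $\sigma_\theta^2=K''(\theta)$ and $t(\theta)=\theta K'(\theta)-K(\theta)$. Then
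\[
t'(\theta)=\theta\sigma_\theta^2,\qquad e^+(t(\theta))=K'(\theta),\qquad(e^+)'(t(\theta))=1/\theta .
\]
Fix a small $\theta_0>0$. For $\theta\le\theta_0$ we have $\theta\le C\sqrt{t(\theta)}$ and $\sigma_\theta\le C$.

The third-moment bound gives $|K'''(\theta)|\le C\sigma_\theta^3$, so $1/\sigma_\theta$ has a bounded derivative. Thus $1/(\theta\sigma_\theta)\le C$ for $\theta\ge\theta_0$, and in that range
\[
\frac{d\log\theta}{dt}=\frac1{(\theta\sigma_\theta)^2}\le C,\qquad\frac{d\log\sigma_\theta}{dt}\le\frac C{\theta\sigma_\theta}\le C .
\]
It follows that $\theta\le C\sqrt{t(\theta)}\,e^{\kappa t(\theta)}$ and $\sigma_\theta\le Ce^{\kappa t(\theta)}$ for all $\theta>0$ in the domain. Also $t(\theta)$ takes every positive value, since $\theta$ or $K'(\theta)$ tends to infinity at the end of the domain. This proves the first claim.

At $x=nK'(\theta)$, the density of $\mu^{*n}$ equals $e^{-nt(\theta)}$ times the density of $\mu_\theta^{*n}$ at its mean. The latter is at least $c/(\sigma_\theta\sqrt n)$. This proves the second claim.
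\end{proof}

\begin{thebibliography}{99}

\bibitem[Ahmadi-Javid(2012)]{ahmadi}
Ahmadi-Javid, A. (2012). Entropic value-at-risk: a new coherent risk measure. \emph{Journal of Optimization Theory and Applications} 155, 1105--1123.

\bibitem[Aubrun and Nechita(2009)]{aubrun}
Aubrun, G. and Nechita, I. (2009). Stochastic domination for iterated convolutions and catalytic majorization. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} 45, 611--625.

\bibitem[Brown(1975)]{brown}
Brown, M. B. (1975). A method for combining non-independent, one-sided tests of significance. \emph{Biometrics} 31, 987--992.

\bibitem[Chaudhary and Khandelwal(2026)]{ck}
Chaudhary, P. and Khandelwal, K. (2026). Sums of two dependent uniform random variables: a characterization by joint tail bounds. arXiv:2610.24197.

\bibitem[Fan and Park(2010)]{fanpark}
Fan, Y. and Park, S. S. (2010). Sharp bounds on the distribution of treatment effects and their statistical inference. \emph{Econometric Theory} 26, 931--951.

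\bibitem[Firpo and Ridder(2019)]{firpo}
Firpo, S. and Ridder, G. (2019). Partial identification of the treatment effect distribution and its functionals. \emph{Journal of Econometrics} 213, 210--234.

\bibitem[Frank et~al.(1987)]{fns}
Frank, M. J., Nelsen, R. B. and Schweizer, B. (1987). Best-possible bounds for the distribution of a sum---a problem of Kolmogorov. \emph{Probability Theory and Related Fields} 74, 199--211.

\bibitem[Fritz(2020)]{fritz}
Fritz, T. (2020). Characterizing the asymptotic and catalytic stochastic orders on topological abelian groups. arXiv:2004.13655.

\bibitem[Lov\'asz and Vempala(2007)]{lv}
Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Structures \& Algorithms} 30, 307--358.

\bibitem[Makarov(1982)]{makarov}
Makarov, G. D. (1982). Estimates for the distribution function of a sum of two random variables when the marginal distributions are fixed. \emph{Theory of Probability and Its Applications} 26, 803--806.

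\bibitem[Mao et~al.(2019)]{mww}
Mao, T., Wang, B. and Wang, R. (2019). Sums of standard uniform random variables. \emph{Journal of Applied Probability} 56, 918--936.

\bibitem[Mu et~al.(2021)]{mpst}
Mu, X., Pomatto, L., Strack, P. and Tamuz, O. (2021). From Blackwell dominance in large samples to R\'enyi divergences and back again. \emph{Econometrica} 89, 475--506.

\bibitem[Petrov(1975)]{petrov}
Petrov, V. V. (1975). \emph{Sums of Independent Random Variables}. Springer.

\bibitem[R\"uschendorf(1982)]{ruschendorf}
R\"uschendorf, L. (1982). Random variables with maximum sums. \emph{Advances in Applied Probability} 14, 623--632.

\bibitem[Strassen(1965)]{strassen}
Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Annals of Mathematical Statistics} 36, 423--439.

\bibitem[Wang and Wang(2016)]{wangwang}
Wang, B. and Wang, R. (2016). Joint mixability. \emph{Mathematics of Operations Research} 41, 808--826.

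\bibitem[Wang(2015)]{wang}
Wang, R. (2015). Current open questions in complete mixability. \emph{Probability Surveys} 12, 13--32.

\bibitem[Zhang and Richardson(2024)]{zr}
Zhang, Z. and Richardson, T. S. (2024). Bounds on the distribution of a sum of two random variables: revisiting a problem of Kolmogorov with application to individual treatment effects. arXiv:2405.08806.

\end{thebibliography}

\end{document}
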